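\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large\bf A short convergence proof for the dual-primal balanced augmented Lagrangian method}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
\medskip
{\small\noindent{\bf Abstract.}
Xu [arXiv:2109.02106, 2021] proved that the dual-primal balanced augmented Lagrangian method (ALM) for linearly constrained convex programming converges to a saddle point for all $\beta>0$, $\delta>0$ and $\alpha\in(0,2)$. This note gives a shorter, self-contained proof. One identity shows that each iteration averages the current point with its image under a nonexpansive map. The limit is then exhibited directly, as the point in the closure of the iterates that is nearest to a given saddle point. The proof needs no primal-dual monotone operator, no lifted problem and no summation over the iterations, and it quotes no convergence theorem. It also covers several blocks and inequality constraints.}
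\medskip
\hrule

\section{Introduction}

We consider the convex program
\begin{equation}\label{problem}
\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},
\end{equation}
with a convex function $\theta:\Re^n\to\Re$, a nonempty closed convex set $\mathcal X\subseteq\Re^n$, and data $A\in\Re^{m\times n}$, $b\in\Re^m$. In the classical ALM \cite{Hes,Pow}, the primal subproblem involves $\theta$ and $A$ together. The balanced ALM of He and Yuan \cite{HY21} separates them, at the price of a linear system in the dual step. Its two building blocks are
\begin{equation}\label{PM}
P(y)=\arg\min\Big\{\theta(u)+\frac\beta2\|u-y\|^2\;\Big|\;u\in\mathcal X\Big\}
\quad\hbox{and}\quad M=\frac1\beta AA^T+\delta I_m,
\end{equation}
where $\beta,\delta>0$. The point $P(y)$ exists and is unique, since the function minimized is continuous and strongly convex. Xu \cite{Xu} reversed the order of the two steps and added a relaxation parameter $\alpha\in(0,2)$. The result is the dual-primal balanced ALM
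\begin{equation}\label{DP}
\left\{\begin{array}{rcl}
\bar\lambda^k&=&\lambda^k-M^{-1}(Ax^k-b),\\[0.1cm]
\bar x^k&=&P\big(x^k+\frac1\beta A^T(2\bar\lambda^k-\lambda^k)\big),\\[0.1cm]
w^{k+1}&=&w^k+\alpha(\bar w^k-w^k),
\end{array}\right.
\end{equation}
in which $w^k=(x^k,\lambda^k)$ and $\bar w^k=(\bar x^k,\bar\lambda^k)$. The main result of that paper \cite[Theorem 3.2]{Xu} says that $\{w^k\}$ converges to a saddle point of the Lagrangian.

Three routes to this kind of result are known to us. Xu uses the variational inequality technique of \cite{GHY,HY12,HY21}. The second route regards balanced ALMs as preconditioned forms of the primal-dual method of \cite{CP} (see \cite{MCJH}), and hence as proximal point methods in a suitable metric \cite{Con,HY12,LY23}. One then quotes the convergence theorem for the relaxed proximal point method \cite{EB}. The third route is due to Li, Xia and Zhang \cite[Theorem 2]{LXZ}, who identify the case $\alpha=1$ with Douglas--Rachford splitting \cite{LM} on a lifted problem; see also \cite{OV}.

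The last two routes leave the convergence argument to the quoted theorem. When its usual proof is included, all three go through the same stages:
\begin{enumerate}
\item[(i)] recast the scheme in terms of a primal-dual monotone operator or a lifted problem;
\item[(ii)] prove a contraction inequality with a residual term;
\item[(iii)] deduce boundedness, and sum the inequality to show that the residual vanishes;
\item[(iv)] pass to the limit along a subsequence to obtain a solution;
\item[(v)] use the monotonicity of the distance to this solution.
\end{enumerate}

The aim of this note is a proof with fewer stages. We replace (i) and (ii) by one identity in the original variables, which rests only on the symmetry of $M$. We replace (iii) and (iv) by the choice of a nearest point in a closed set. Stage (v) is kept.

Several of the underlying ideas are old. The norm we use is that of \cite{Xu}. Writing a splitting method through reflections goes back to Lions and Mercier \cite{LM}. The nonexpansiveness of the reflected primal-dual step is known as a consequence of the proximal point interpretation (see, e.g., \cite{LY24}), whereas here it is checked directly. For $\theta=0$ and $\mathcal X=\Re^n$, our identity is a matrix step size form of the conservation law for alternating gradient descent-ascent of Bailey, Gidel and Piliouras \cite[Lemma 7]{BGP}. The nearest-point step is a variant of the strict convexity argument for averaged iterations of Krasnosel'ski\u{\i} \cite{Kra}, Schaefer \cite{Sch} and Edelstein \cite{Ede}. Our contribution is the direct derivation of the identity and the resulting short proof. None of these references is needed to check it.

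Section \ref{sec2} writes \eqref{DP} as an averaged iteration, and Section \ref{sec3} proves its convergence. Section \ref{sec4} treats the more general model of \cite{Xu}, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We need only one property of $P$, its classical characterization \cite{Mor}. The proof is included for completeness.

\begin{lemma}\label{prox}
For $y,p\in\Re^n$, we have $p=P(y)$ if and only if
\begin{equation}\label{opt}
p\in\mathcal X,\qquad \theta(u)-\theta(p)\ge\beta(u-p)^T(y-p),\quad\forall\,u\in\mathcal X.
\end{equation}
\end{lemma}

\begin{proof}
Let $p\in\mathcal X$, and let $g(u)$ be the left side of the inequality minus its right side. In passing from $p$ to $u$, the objective in \eqref{PM} changes by $g(u)+\frac\beta2\|u-p\|^2$, so \eqref{opt} implies $p=P(y)$. Conversely, let $p=P(y)$ and compare $p$ with $p+t(u-p)$, where $u\in\mathcal X$ and $0<t\le1$. As $g$ is convex and $g(p)=0$, we get $tg(u)+\frac\beta2t^2\|u-p\|^2\ge0$. Divide by $t$ and let $t\to0$.
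\end{proof}

\subsection{Fixed-point reformulation of (\ref{problem})}

Let $\Omega^*$ be the set of saddle points of $L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$ on $\mathcal X\times\Re^m$. Thus $(x,\lambda)\in\Omega^*$ means that $Ax=b$ and that $x$ minimizes $L(\cdot,\lambda)$ over $\mathcal X$. The second condition is \eqref{opt} with $p=x$ and $y=x+\frac1\beta A^T\lambda$. Hence
\begin{equation}\label{saddle}
(x,\lambda)\in\Omega^*\quad\Longleftrightarrow\quad Ax=b\ \hbox{ and }\ x=P\big(x+\tfrac1\beta A^T\lambda\big).
\end{equation}

\subsection{Reflection-averaging interpretation of (\ref{DP})}

For $w=(x,\lambda)\in\Re^{n+m}$, define $R(w)=\hat w=(\hat x,\hat\lambda)$ by
\begin{equation}\label{R}
\hat\lambda=\lambda-2M^{-1}(Ax-b),\qquad y=x+\tfrac1\beta A^T\hat\lambda,\qquad p=P(y),\qquad \hat x=2p-x.
\end{equation}
By \eqref{saddle}, the fixed points of $R$ are exactly the points of $\Omega^*$. Since $R(w^k)=2\bar w^k-w^k$, the scheme \eqref{DP} reads
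\begin{equation}\label{T}
w^{k+1}=T(w^k),\qquad T(w)=\Big(1-\frac\alpha2\Big)w+\frac\alpha2R(w).
\end{equation}

\section{Convergence analysis}\label{sec3}

Distances will be measured by
\begin{equation}\label{norm}
\|w\|_H^2=\beta\big\|x-\tfrac1\beta A^T\lambda\big\|^2+\delta\|\lambda\|^2 .
\end{equation}
This is the Euclidean norm after an invertible linear change of coordinates. We keep the subscript used in \cite{Xu}.

\begin{lemma}\label{key}
Apply \eqref{R} to two points $w$ and $w'$, and write $\Delta w=w-w'$, $\Delta y=y-y'$, and so on. Then
\begin{equation}\label{identity}
\|\Delta w\|_H^2-\|\Delta\hat w\|_H^2=4\beta\,\Delta p^T(\Delta y-\Delta p)\ge0 .
\end{equation}
In particular, $R$ is nonexpansive in the norm \eqref{norm}.
\end{lemma}

\begin{proof}
By \eqref{R}, $M\Delta\lambda-2A\Delta x=M\Delta\hat\lambda$. Since $M$ is symmetric,
\begin{equation}\label{flip}
\Delta\lambda^T(M\Delta\lambda-2A\Delta x)=\Delta\lambda^TM\Delta\hat\lambda=\Delta\hat\lambda^T(M\Delta\hat\lambda+2A\Delta x).
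\end{equation}
Add $\beta\|\Delta x\|^2$ to both ends and complete the squares, using $M=\frac1\beta AA^T+\delta I_m$. This gives
$$\|\Delta w\|_H^2=\beta\|\Delta y\|^2+\delta\|\Delta\hat\lambda\|^2 .$$
On the other hand, $\hat x-\frac1\beta A^T\hat\lambda=2p-y$, so by definition
$$\|\Delta\hat w\|_H^2=\beta\|2\Delta p-\Delta y\|^2+\delta\|\Delta\hat\lambda\|^2 .$$
Subtracting gives the equality in \eqref{identity}. For the sign, add \eqref{opt} for $(y,p)$ at $u=p'$ to \eqref{opt} for $(y',p')$ at $u=p$.
\end{proof}

We can now prove Xu's theorem. The hypothesis $\Omega^*\ne\emptyset$ is tacit in \cite{Xu}. It is no restriction, because the conclusion implies it.

\begin{theorem}\label{main}
Suppose $\Omega^*\neq\emptyset$. For all $\beta>0$, $\delta>0$, $\alpha\in(0,2)$ and $w^0\in\Re^{n+m}$, the iterates $w^k$ of \eqref{DP} converge to a point of $\Omega^*$.
\end{theorem}

\begin{proof}
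All distances refer to \eqref{norm}. Let $K$ be the closure of $\{w^k\mid k\ge0\}$. By Lemma \ref{key} and \eqref{T}, the map $T$ is nonexpansive, hence continuous, and so $T(K)\subseteq K$. Fix $w^*\in\Omega^*$. Being a nonempty closed subset of $\Re^{n+m}$, the set $K$ has a point $v$ nearest to $w^*$.

Since $R$ is nonexpansive and fixes $w^*$, both $v$ and $R(v)$ lie in the closed ball with center $w^*$ and radius $\|v-w^*\|_H$. If they were distinct, then $T(v)$ would lie strictly between two points of a Euclidean ball, and hence in its interior. As $T(v)\in K$, this contradicts the choice of $v$. Therefore $R(v)=v$, that is, $v\in\Omega^*$.

Now $T(v)=v$, so $\|w^k-v\|_H$ is nonincreasing in $k$. Its infimum is zero because $v\in K$. Hence $w^k\to v$.
\end{proof}

\begin{remark}
The contraction inequality of \cite[Theorem 3.1]{Xu} was not needed, but it can be recovered. In the identity
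$$\|(1-t)a+tc\|_H^2=(1-t)\|a\|_H^2+t\|c\|_H^2-t(1-t)\|a-c\|_H^2,$$
take $t=\alpha/2$, $a=w^k-w^*$ and $c=R(w^k)-w^*$. Then $\|c\|_H\le\|a\|_H$ and $a-c=2(w^k-\bar w^k)$, so
$$\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\alpha(2-\alpha)\|w^k-\bar w^k\|_H^2 .$$
Also, $\alpha\|w^k-\bar w^k\|_H=\|w^k-w^{k+1}\|_H$ is nonincreasing, since $T$ is nonexpansive. Summing over $k=0,\ldots,N$ gives the pointwise rate
$$\|w^N-\bar w^N\|_H^2\le\frac{\|w^0-w^*\|_H^2}{\alpha(2-\alpha)(N+1)} .$$
\end{remark}

\section{Extensions to more general models}\label{sec4}

Xu also treats the separable model
\begin{equation}\label{multi}
\min\Big\{\sum_{i=1}^q\theta_i(x_i)\;\Big|\;\sum_{i=1}^qA_ix_i=b\ (\hbox{or}\ge b),\ \ x_i\in\mathcal X_i,\ i=1,\ldots,q\Big\},
\end{equation}
where each triple $(\theta_i,\mathcal X_i,A_i)$ is as in \eqref{problem}. The multiplier ranges over $\Lambda=\Re^m$ for equality constraints and over $\Lambda=\Re^m_+$ for inequality constraints. Given $\beta_1,\ldots,\beta_q,\delta>0$, let $P_i$ be the map in \eqref{PM} for $(\theta_i,\mathcal X_i,\beta_i)$, and put $M=\sum_i\frac1{\beta_i}A_iA_i^T+\delta I_m$. The generalized scheme of \cite[Section 4]{Xu} is
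\begin{equation}\label{GDP}
\left\{\begin{array}{rcl}
\bar\lambda^k&=&\arg\min\big\{\frac12(\mu-\lambda^k)^TM(\mu-\lambda^k)+\mu^T(\sum_iA_ix_i^k-b)\mid\mu\in\Lambda\big\},\\[0.1cm]
\bar x_i^k&=&P_i\big(x_i^k+\frac1{\beta_i}A_i^T(2\bar\lambda^k-\lambda^k)\big),\quad i=1,\ldots,q,\\[0.1cm]
w^{k+1}&=&w^k+\alpha(\bar w^k-w^k),
\end{array}\right.
\end{equation}
where now $w=(x_1,\ldots,x_q,\lambda)$. After a rescaling, the only real change in the proof is that \eqref{flip} becomes an inequality.

\begin{theorem}
Suppose that the Lagrangian of \eqref{multi} has a saddle point on $\mathcal X_1\times\cdots\times\mathcal X_q\times\Lambda$. For every $\alpha\in(0,2)$ and every starting point, the iterates of \eqref{GDP} converge to such a saddle point.
\end{theorem}

\begin{proof}
Use the single variable $x=(\sqrt{\beta_1}x_1,\ldots,\sqrt{\beta_q}x_q)$ and the matrix $A=(A_1/\sqrt{\beta_1},\ldots,A_q/\sqrt{\beta_q})$. Then $M=AA^T+\delta I_m$, and the primal steps together form the primal step of \eqref{DP} with $\beta=1$. So \eqref{T} holds once the first formula of \eqref{R} is replaced by $\hat\lambda=2\bar\lambda-\lambda$. Here $\bar\lambda$ solves the quadratic program in \eqref{GDP}, and it is characterized by
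\begin{equation}\label{dual}
\bar\lambda\in\Lambda,\qquad(\mu-\bar\lambda)^T\big[M(\bar\lambda-\lambda)+Ax-b\big]\ge0,\quad\forall\,\mu\in\Lambda .
\end{equation}
In particular, $\hat\lambda=\lambda$ if and only if $\lambda$ maximizes $L(x,\cdot)$ over $\Lambda$. Hence the fixed points of $R$ are again the saddle points.

Write \eqref{dual} for $w$ at $\mu=\bar\lambda'$ and for $w'$ at $\mu=\bar\lambda$, add, and substitute $\bar\lambda=\frac12(\lambda+\hat\lambda)$. We obtain
$$(\Delta\lambda+\Delta\hat\lambda)^T\big[M(\Delta\lambda-\Delta\hat\lambda)-2A\Delta x\big]\ge0 .$$
This says that the left end of \eqref{flip} is at least its right end. The rest of the proof of Lemma \ref{key} then gives \eqref{identity} with ``$\ge$'' in place of ``$=$''. Thus $R$ is nonexpansive, and the proof of Theorem \ref{main} applies unchanged.
\end{proof}

\section{Conclusions}\label{sec5}

The convergence of the dual-primal balanced ALM follows from two elementary observations. The symmetry of $M$ reduces the nonexpansiveness of the reflected step to the optimality condition for $P$. The strict convexity of Euclidean balls then makes the point of the closed orbit nearest to a saddle point a fixed point, and hence the limit. This proves the theorem of \cite{Xu} over its whole parameter range, including the multi-block and inequality-constrained versions.

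\begin{thebibliography}{99}
\small
\bibitem{BGP} Bailey, J.P., Gidel, G., Piliouras, G.: Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. arXiv:1907.04392 (2019)

\bibitem{CP} Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. {\bf 40}, 120--145 (2011)

\bibitem{Con} Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. {\bf 158}, 460--479 (2013)

\bibitem{EB} Eckstein, J., Bertsekas, D.P.: On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. {\bf 55}, 293--318 (1992)

\bibitem{Ede} Edelstein, M.: A remark on a theorem of M. A. Krasnoselski. Amer. Math. Monthly {\bf 73}, 509--510 (1966)

\bibitem{GHY} Gu, G.Y., He, B.S., Yuan, X.M.: Customized proximal point algorithms for linearly constrained convex minimization and saddle-point problems: a unified approach. Comput. Optim. Appl. {\bf 59}, 135--161 (2014)

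\bibitem{HY12} He, B.S., Yuan, X.M.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. {\bf 5}, 119--149 (2012)

\bibitem{HY21} He, B.S., Yuan, X.M.: Balanced augmented Lagrangian method for convex programming. arXiv:2108.08554 (2021)

\bibitem{Hes} Hestenes, M.R.: Multiplier and gradient methods. J. Optim. Theory Appl. {\bf 4}, 303--320 (1969)

\bibitem{Kra} Krasnosel'ski\u{\i}, M.A.: Two remarks on the method of successive approximations. Uspekhi Mat. Nauk {\bf 10}(1), 123--127 (1955)

\bibitem{LXZ} Li, S., Xia, Y., Zhang, T.: Alternating direction method of multipliers for convex programming: a lift-and-permute scheme. arXiv:2203.16271 (2022)

\bibitem{LM} Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. {\bf 16}, 964--979 (1979)

\bibitem{LY23} Lu, H., Yang, J.: On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165 (2023)

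\bibitem{LY24} Lu, H., Yang, J.: Restarted Halpern PDHG for linear programming. arXiv:2407.16144 (2024)

\bibitem{MCJH} Ma, Y., Cai, X., Jiang, B., Han, D.: Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984 (2023)

\bibitem{Mor} Moreau, J.-J.: Proximit\'e et dualit\'e dans un espace hilbertien. Bull. Soc. Math. France {\bf 93}, 273--299 (1965)

\bibitem{OV} O'Connor, D., Vandenberghe, L.: On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. Math. Program. {\bf 179}, 85--108 (2020)

\bibitem{Pow} Powell, M.J.D.: A method for nonlinear constraints in minimization problems. In: Fletcher, R. (ed.) Optimization, pp. 283--298. Academic Press, New York (1969)

\bibitem{Sch} Schaefer, H.: \"Uber die Methode sukzessiver Approximationen. Jahresber. Deutsch. Math.-Verein. {\bf 59}, 131--140 (1957)

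\bibitem{Xu} Xu, S.: A dual-primal balanced augmented Lagrangian method for linearly constrained convex programming. arXiv:2109.02106 (2021)
\end{thebibliography}

\end{document}
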